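# A QUARTER-DISC LAW FOR THE VISCOSITY METHOD WITH CONSTANT NONEXPANSIVE INERTIA IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recent viscosity extragradient method, the inertial term is formed with an arbitrary nonexpansive mapping and is capped so that it vanishes faster than the viscosity parameter $\alpha_n$. We remove the cap for convex minimization problems. Let $\theta\in(0,1)$ be the constant inertial coefficient, let $k\in[0,1)$ be the contraction constant, and let the real Hilbert space have dimension at least two. For proximal steps and $\alpha_n=1/(n+1)$, the method converges strongly to the viscosity solution for all solvable problems, mappings and starting points if and only if $\theta^2+k^2<1$. For $\alpha_n=c/(n+n_0)$, this criterion holds for every $c>0$ in finite dimension. In infinite dimension the size of $c$ matters: when $\theta^2+k^2<1$, convergence is guaranteed if $c\ge\theta^2/(1-k^2)$ and can fail if $c<\theta^2/(8(1-k))$. The convergence results extend to objectives with a smooth convex term under an explicit bound on the step size.

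**Keywords.** Viscosity method, Nonexpansive inertia, Convex minimization, Strong convergence, Popov multiplier.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. Given bifunctions $G,\phi$ and a monotone mapping $B$, the generalized mixed equilibrium problem asks for $x\in C$ such that
$$G(x,y)+\phi(y,x)-\phi(x,x)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
If $G=0$, $\phi(y,x)=g(y)$ and $B=\nabla\psi$, with $g$ and $\psi$ convex, then (1.1) becomes
$$\min_{x\in H}F(x),\qquad F=g+\psi,\tag{1.2}$$
where the constraint is absorbed into $g$. We denote the solution set of (1.2) by $\Omega$.

The viscosity method of Moudafi [11] uses a $k$-contraction $f$ to select the solution $\tilde x=P_\Omega f(\tilde x)$. Without inertia, it converges for every $k<1$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$ [17]. In particular, every sequence $c/(n+n_0)$ in $(0,1)$ is allowed.

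Bnouhachem [5] combined this method with Tseng's step [15] to solve (1.1) together with a fixed point problem for a nonexpansive semigroup. For problem (1.2) and the trivial semigroup, his scheme reads
$$\begin{cases}
a_n=x_n+\theta_n(Ax_n-Ax_{n-1}),\\
b_n=x_n+\varpi_n(Dx_n-Dx_{n-1}),\\
z_n=\operatorname{prox}_{r_ng}(a_n-r_nBa_n),\\
v_n=z_n-r_n(Bz_n-Ba_n),\\
x_{n+1}=\alpha_nf(b_n)+(1-\alpha_n)v_n.
\end{cases}\tag{1.3}$$
Its unusual feature is that $A$ and $D$ are arbitrary nonexpansive mappings. However, $\theta_n$ and $\varpi_n$ are capped so that both inertial terms are $o(\alpha_n)$. These terms then act as negligible errors, and $A$ and $D$ play no part in the analysis. This suggests the following question.

*If the caps are removed, how much nonexpansive inertia can a given contraction support?*

For $A=I$, constant inertia is well understood. The inertial proximal method converges weakly for $\theta<1$ in minimization [1] and for $\theta<1/3$ for monotone operators [2]. Anchored schemes with classical inertia are studied in [14]. Nonlinear momentum appears in the work of Morin, Banert and Giselsson [10] and its inertial extensions [9], where it corrects a nonlinear kernel placed inside the resolvent. In (1.3) the resolvent does not involve $A$, so those results do not apply. Vanishing regularization of gradient and monotone flows is treated in [3, 6], without such a term. It is also known that constant relative errors can destroy the convergence of the unanchored proximal method in $\ell_2$ [7].

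We obtain three results for constant coefficients $\theta\in(0,1)$ and $\varpi\ge0$.

1. For $B=0$, $\alpha_n=1/(n+1)$ and $\dim H\ge2$, convergence to $\tilde x$ holds for all data exactly when $\theta^2+k^2<1$. The mapping $D$ and the coefficient $\varpi$ impose no restriction.
2. In finite dimension, $\theta^2+k^2<1$ is sufficient for every nonincreasing null sequence $\{\alpha_n\}$ whose reciprocals have bounded increments.
3. In infinite dimension, this is false. For $\alpha_n=c/(n+n_0)$ and $\theta^2+k^2<1$, the constant $c$ must be at least of the order $\theta^2/(1-k)$. We determine the required size up to a factor of at most $8$.

The positive results also hold for $B=\nabla\psi$ under an explicit bound on the step size, and they give $F(z_n)-\min F=o(\alpha_n)$.

The disc has a geometric meaning. The mappings $I-\theta A$ and $I-f$ can turn a vector through the angles $\arcsin\theta$ and $\arcsin k$, and $\theta^2+k^2<1$ says that these add up to less than a right angle. The main task is to show that a convex objective adds no further obstruction when $\alpha_n$ decays slowly enough. For this we test the iteration against a combination of position and velocity. This idea is Popov's [12]; see [8] for multiplier methods in optimization. The infinite-dimensional example uses Rockafellar's construction of a convex function from its affine minorants [13].

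## 2. PRELIMINARIES

**Definition 2.1.** A mapping $H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k\in[0,1)$. For a proper lower semicontinuous convex function $g$ and $r>0$, we write $\operatorname{prox}_{rg}=(I+r\partial g)^{-1}$.

**Lemma 2.2.** [4] *The mapping $\operatorname{prox}_{rg}$ is nonexpansive on $H$. If $\psi$ is convex with an $L$-Lipschitz gradient and $rL\le2$, then $I-r\nabla\psi$ is nonexpansive.*

**Lemma 2.3.** *Let $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\eta>0$. If a real sequence satisfies $(1+\eta\alpha_n)E_{n+1}\le E_n+o(\alpha_n)$, then $\limsup E_n\le0$.*

*Proof.* The positive parts $E_n^+$ satisfy the same inequality. Hence $E_{n+1}^+\le(1-\kappa_n)E_n^++o(\kappa_n)$, where $\kappa_n=\eta\alpha_n/(1+\eta\alpha_n)$ has a divergent sum. By Xu's lemma [16], $E_n^+\to0$. □

In the next two lemmas, $V:H\to[0,\infty]$ is convex and lower semicontinuous, $V(0)=0$, and $\Omega=V^{-1}(0)$.

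**Lemma 2.4.** *Suppose that $\langle w,y\rangle\le0$ for all $y\in\Omega$, and that $\lambda_n\to\infty$. For all $s,t>0$ and every sequence $\{z_n\}$ in $\operatorname{dom}V$,*
$$\langle w,z_n\rangle\le s\lambda_nV(z_n)+t\|z_n\|^2+o(1).$$

*Proof.* Otherwise, $\langle w,z_n\rangle\ge s\lambda_nV(z_n)+t\|z_n\|^2+\epsilon$ along a subsequence, for some $\epsilon>0$. This subsequence is bounded, and $V(z_n)\to0$ along it. A weak cluster point $y$ therefore lies in $\Omega$ and satisfies $\langle w,y\rangle\ge\epsilon$, a contradiction. □

**Lemma 2.5.** *Let $\dim H<\infty$, $\pi_n\in\partial V(z_n)$ and $\pi_n\to0$. Then*
$$V(z_n)\le\epsilon_n\|\pi_n\|(1+\|z_n\|)\qquad\text{with }\epsilon_n\to0.$$

*Proof.* The subgradient inequality gives $V(z_n)\le\|\pi_n\|\operatorname{dist}(z_n,\Omega)\le\|\pi_n\|\|z_n\|$. It suffices to prove that $\operatorname{dist}(z_n,\Omega)/(1+\|z_n\|)\to0$.

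Along a convergent subsequence of $\{z_n\}$ we have $V(z_n)\to0$, so the limit lies in $\Omega$. Now take a subsequence with $\|z_n\|\to\infty$ and $z_n/\|z_n\|\to e$. For fixed $t>0$ and large $n$, convexity gives $V(tz_n/\|z_n\|)\le t\|\pi_n\|$. Thus $te\in\Omega$ for all $t>0$, and
$$\operatorname{dist}(z_n,\Omega)\le\big\|z_n-\|z_n\|e\big\|=o(\|z_n\|).$$
Every subsequence has a further subsequence of one of these two types. □

## 3. MAIN RESULT

We make the following assumptions on the data.

- **(C1)** The function $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The function $\psi$ is convex, and $B=\nabla\psi$ is $L$-Lipschitz with $L\ge0$. The set $\Omega$ is nonempty.
- **(C2)** The mappings $A,D:H\to H$ are nonexpansive, and $f:H\to H$ is a $k$-contraction.

Let $\tilde x$ be the unique fixed point of $P_\Omega\circ f$.

**Algorithm 3.1.**

**Step 0.** Choose $\theta\in(0,1)$, $\varpi\ge0$, $r>0$, $\{\alpha_n\}\subset(0,1)$ and $x_0,x_1\in H$. Set $n=1$.

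**Step 1.** Set $a_n=x_n+\theta(Ax_n-Ax_{n-1})$ and $b_n=x_n+\varpi(Dx_n-Dx_{n-1})$.

**Step 2.** Compute $z_n=\operatorname{prox}_{rg}(a_n-rBa_n)$ and $v_n=z_n-r(Bz_n-Ba_n)$.

**Step 3.** Set $x_{n+1}=\alpha_nf(b_n)+(1-\alpha_n)v_n$. Increase $n$ by one and return to Step 1.

In this section and the next, the parameters satisfy the following conditions.

**(a)** The sequence $\{\alpha_n\}$ is nonincreasing, $\alpha_n\to0$, and
$$\ell:=\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<\infty.$$

**(b)** There are $\mu,\nu\in(0,2)$ such that, with $M=\mu(2-\mu)$ and $M'=\nu(2-\nu)$,
$$\rho:=\frac{\theta^2}{M}+\frac{k^2}{M'}<1.$$

**(c)** $rL\le\delta/50$, where $\delta:=\frac14(1-\rho)\min\{M,M'\}$.

**Remark 3.1.** Condition (b) can be met exactly when $\theta^2+k^2<1$, for instance with $\mu=\nu=1$. Condition (c) is void when $B=0$. Condition (a) implies $\sum\alpha_n=\infty$ and $\alpha_{n-1}/\alpha_n=1+O(\alpha_n)$.

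The adaptive rule of [5] produces a constant step $r$ when its increments vanish and $rL$ does not exceed its safety factor. We omit the stopping test $z_n=a_n$, which detects a point of $\Omega$ but not the point $\tilde x$.

After a translation we may assume that $\tilde x=0$. Put $w=f(0)$ and $V=r(F-\min F)$. Then $V(0)=0$ and $\langle w,y\rangle\le0$ for all $y\in\Omega$. Step 2 gives
$$\pi_n:=a_n-v_n\in\partial V(z_n).$$
Define
$$\lambda_n=\frac1{\alpha_n}-1,\qquad\gamma_n=\lambda_n-\lambda_{n-1},\qquad u_n=\frac{x_n-x_{n-1}}{\alpha_{n-1}},\qquad p_n=\lambda_n\pi_n-w,$$
$$N_n^2=\|x_n\|^2+\|u_{n+1}\|^2+\|u_n\|^2+\|u_{n-1}\|^2.$$
The sequence $\{\gamma_n\}$ is nonnegative and bounded, with upper limit $\ell$.

Below, $K$ denotes a constant independent of $n$ that may change from line to line. Inequalities are asserted for all sufficiently large $n$. We do not assume that the iterates are bounded.

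Step 3 can be written as
$$u_{n+1}+x_n+p_n=h_n,\qquad h_n:=\lambda_n(a_n-x_n)+f(b_n)-f(0).\tag{3.1}$$
Since $\lambda_n\alpha_{n-1}=1+O(\alpha_n)$ and $\|b_n\|\le\|x_n\|+\varpi\alpha_{n-1}\|u_n\|$, we have
$$\|h_n\|\le(\theta+K\alpha_n)\|u_n\|+k\|x_n\|.\tag{3.2}$$

**Lemma 3.2.** *The following estimates hold:*
$$\|p_n\|\le\sqrt6\,N_n,\tag{3.3}$$
$$\|\pi_n\|+\|z_n-x_n\|\le K\alpha_n\big(1+\|x_n\|+\|u_{n+1}\|+\|u_n\|\big),\tag{3.4}$$
$$\|z_n-z_{n-1}-\alpha_nu_{n+1}\|\le2\sqrt5\,rL\,\alpha_nN_n+K\alpha_n^2(1+N_n).\tag{3.5}$$

*Proof.* By (3.1) and (3.2), $\|p_n\|\le\|u_{n+1}\|+2\|x_n\|+\|u_n\|$. This proves (3.3), and also the bound on $\pi_n=(p_n+w)/\lambda_n$. Moreover,
$$\|a_n-z_n\|\le\|\pi_n\|+rL\|a_n-z_n\|,$$
so $\|a_n-z_n\|\le2\|\pi_n\|$ by (c). Together with $\|a_n-x_n\|\le\alpha_{n-1}\|u_n\|$, this proves (3.4).

Put $y_n=x_{n+1}-f(b_n)$. Then $v_n=x_{n+1}+y_n/\lambda_n$, and hence
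$$v_n-v_{n-1}-\alpha_nu_{n+1}=\frac{y_n-y_{n-1}}{\lambda_{n-1}}-\frac{\gamma_n}{\lambda_n\lambda_{n-1}}\,y_n.$$
We have $\|y_n\|\le K(1+N_n)$ and $\|y_n-y_{n-1}\|\le K\alpha_nN_n$. The right-hand side therefore has norm at most $K\alpha_n^2(1+N_n)$.

By Lemma 2.2 and $\theta<1$,
$$\|z_n-z_{n-1}\|\le\|a_n-a_{n-1}\|\le\alpha_n\big(2\|u_n\|+\|u_{n-1}\|\big)\le\sqrt5\,\alpha_nN_n.$$
Since $z_n-v_n=r(Bz_n-Ba_n)$, it follows that
$$\|(z_n-v_n)-(z_{n-1}-v_{n-1})\|\le2\sqrt5\,rL\,\alpha_nN_n.$$
Adding the two bounds gives (3.5). □

We now introduce the energy. Let $\sigma=\mu+\nu-\mu\nu$, which is positive because $|1-\mu|<1$ and $|1-\nu|<1$. Put
$$V_n=V(z_n),\qquad W_n=\lambda_nV_n-\langle w,z_n\rangle,$$
$$R_n=\sigma\|x_n\|^2+\alpha_n\big[(\rho M+2\delta)\|u_n\|^2+\delta\|u_{n-1}\|^2\big],\qquad E_n=2\mu W_{n-1}+R_n.$$
From (3.4) and $x_{n+1}=x_n+\alpha_nu_{n+1}$, we obtain
$$\|z_n\|^2\le KR_{n+1}+K\alpha_n^2,\qquad R_{n+1}\le KN_n^2.\tag{3.6}$$

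**Lemma 3.3.** *The energy satisfies*
$$E_{n+1}\le E_n+2\mu\gamma_nV_n-\alpha_n\Big(2\nu W_n+\frac{\delta}{10}N_n^2\Big)+K\alpha_n^2.\tag{3.7}$$

*Proof.* We use convexity twice. First, $V_n\le\langle\pi_n,z_n\rangle$, so (3.3) and (3.4) give
$$W_n\le\langle p_n,z_n\rangle\le\langle p_n,x_n\rangle+K\alpha_n(1+N_n^2).\tag{3.8}$$
Second, $V_n-V_{n-1}\le\langle\pi_n,z_n-z_{n-1}\rangle$. Using Lemma 3.2 and $2\sqrt{30}<11$, we get
$$\begin{aligned}
W_n-W_{n-1}&\le\gamma_nV_n+\langle p_n-\gamma_n\pi_n,z_n-z_{n-1}\rangle\\
&\le\gamma_nV_n+\alpha_n\langle p_n,u_{n+1}\rangle+11rL\alpha_nN_n^2+K\alpha_n^2(1+N_n^2).
\end{aligned}\tag{3.9}$$

Now test (3.1) against $m_n=\mu u_{n+1}+\nu x_n$. Since $2\langle h_n,m_n\rangle\le\|h_n\|^2+\|m_n\|^2$, expansion gives
$$2\langle p_n,m_n\rangle\le\|h_n\|^2-M\|u_{n+1}\|^2-M'\|x_n\|^2-2\sigma\langle u_{n+1},x_n\rangle.$$
By (3.2) and the Cauchy–Schwarz inequality,
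$$\|h_n\|^2\le\rho\big(M\|u_n\|^2+M'\|x_n\|^2\big)+K\alpha_nN_n^2.$$
Also,
$$2\alpha_n\langle u_{n+1},x_n\rangle=\|x_{n+1}\|^2-\|x_n\|^2-\alpha_n^2\|u_{n+1}\|^2.$$
Combining these three relations with $\alpha_{n+1}\le\alpha_n$ yields
$$\begin{aligned}
R_{n+1}-R_n+2\alpha_n\langle p_n,m_n\rangle
&\le-\alpha_n\Big[\big((1-\rho)M-2\delta\big)\|u_{n+1}\|^2+\delta\|u_n\|^2+\delta\|u_{n-1}\|^2\\
&\qquad\qquad+(1-\rho)M'\|x_n\|^2\Big]+K\alpha_n^2N_n^2\\
&\le-\delta\alpha_nN_n^2+K\alpha_n^2N_n^2.
\end{aligned}\tag{3.10}$$

Add $2\nu\alpha_n$ times (3.8) and $2\mu$ times (3.9) to (3.10). The terms involving $p_n$ cancel. By (c), $22\mu rL\le0.88\,\delta$, and $K\alpha_n\le0.02\,\delta$ for large $n$. This proves (3.7). □

## 4. CONVERGENCE ANALYSIS

The only harmful term in (3.7) is $2\mu\gamma_nV_n$, which comes from the decay of $\alpha_n$. We control it either by the speed of that decay or by finite dimensionality.

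**Theorem 4.1.** *Assume* (C1), (C2) *and* (a)–(c). *Suppose in addition that*

(i) $\mu\ell<\nu$, *or*

(ii) $\dim H<\infty$.

*Then, for all $x_0,x_1\in H$, the sequence generated by Algorithm 3.1 converges strongly to $\tilde x=P_\Omega f(\tilde x)$. Moreover,*
$$F(z_n)-\min F=o(\alpha_n),\qquad\|x_{n+1}-x_n\|^2=o(\alpha_n).$$

*Proof.* By Lemma 2.4 and (3.6), for every $\epsilon\in(0,2\mu)$,
$$E_{n+1}\ge(2\mu-\epsilon)\lambda_nV_n+\tfrac12R_{n+1}-o(1).\tag{4.1}$$
It therefore suffices to prove $\limsup E_n\le0$. Indeed, this gives $\lambda_nV_n\to0$ and $R_n\to0$, which imply all the assertions.

Fix $s\in(0,2\nu)$. By (3.6), we can choose $\eta>0$ with $2\mu\eta<s$ and $\eta R_{n+1}\le\delta N_n^2/40$. Then
$$\begin{aligned}
&2\nu W_n+\frac\delta{20}N_n^2-(2\nu-s)\lambda_nV_n-\eta E_{n+1}\\
&\qquad\ge(s-2\mu\eta)\lambda_nV_n-(2\nu-2\mu\eta)\langle w,z_n\rangle+\frac\delta{40}N_n^2\ \ge\ -o(1),
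\end{aligned}$$
again by Lemma 2.4 and (3.6). Inserting this into (3.7) and using $\alpha_n\lambda_n=1-\alpha_n$, we obtain
$$(1+\eta\alpha_n)E_{n+1}\le E_n+\big[2\mu\gamma_n-(2\nu-s)(1-\alpha_n)\big]V_n-\frac\delta{20}\alpha_nN_n^2+o(\alpha_n).\tag{4.2}$$

Assume (i), and choose $s<2(\nu-\mu\ell)$. The bracket in (4.2) is then negative for large $n$. Lemma 2.3 gives $\limsup E_n\le0$.

Assume (ii), and take $s=\nu$. We first show that $\pi_n\to0$. Choose $\epsilon\in(0,2\mu)$ such that $\epsilon\sup_n\gamma_n\le\nu/2$. By (4.1),
$$\big[2\mu\gamma_n-\nu(1-\alpha_n)\big]V_n\le(2\mu-\epsilon)\gamma_nV_n\le\frac{\gamma_n}{\lambda_n}E_{n+1}+o(\alpha_n).$$
Substitute this into (4.2) and divide by $\lambda_{n-1}$. Since $1-\gamma_n/\lambda_n=\lambda_{n-1}/\lambda_n\le1$, taking positive parts gives
$$(1+\eta\alpha_n)\frac{E_{n+1}^+}{\lambda_n}\le\frac{E_n^+}{\lambda_{n-1}}+o(\alpha_n).$$
By Lemma 2.3, $E_{n+1}^+/\lambda_n\to0$. It follows from (4.1) that $\alpha_nR_{n+1}\to0$, and hence $\alpha_nN_n\to0$. Now (3.4) gives $\pi_n\to0$.

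By Lemma 2.5 and (3.4),
$$V_n\le K\epsilon_n\alpha_n(1+N_n^2),\qquad\epsilon_n\to0.$$
The term containing $V_n$ in (4.2) is therefore absorbed by the last two terms. Thus $(1+\eta\alpha_n)E_{n+1}\le E_n+o(\alpha_n)$, and Lemma 2.3 completes the proof. □

**Corollary 4.2.** *Assume* (C1), (C2), (a), $B=0$ *and $\theta^2+k^2<1$. The conclusions of Theorem 4.1 hold for all $r>0$ and $\varpi\ge0$ in each of the following cases:*

(i) $\dim H<\infty$;

(ii) $\ell\le1$;

(iii) $\alpha_n=c/(n+n_0)$ *with* $c\ge\theta^2/(1-k^2)$.

*Proof.* Take $\nu=1$. In (i), take $\mu=1$. In (ii), take $\mu$ slightly below $1$. In (iii) we have $\ell=1/c$, so $c\ge1$ is covered by (ii). If $c<1$, then $c(2-c)>c\ge\theta^2/(1-k^2)$, and we take $\mu$ slightly below $c$. □

**Remark 4.3.** Let $B=0$ and $\alpha_n=c/(n+n_0)$ with $c\le1/(2-k)$. Taking $\nu$ slightly below $2-k$ and $\mu$ slightly below $c\nu$ shows that convergence also holds when
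$$\theta^2<2(1-k)\,c\,\big(2-(2-k)c\big).\tag{4.3}$$
For a constant mapping $f$ and $c=1/2$, this allows every $\theta<1$.

## 5. EXAMPLES

We now show that the restrictions on $(\theta,k)$ and on the decay of $\alpha_n$ are real. In both examples $B=0$ and $D=0$, the mappings $A$ and $f$ are linear, and $\tilde x=0$.

**Example 5.1.** *Let $\dim H\ge2$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $\theta^2+k^2>1$, Algorithm 3.1 can generate an unbounded sequence. If $\theta^2+k^2=1$ and $\sum\alpha_n^2<\infty$, it can fail to converge to $\tilde x$.*

*Proof.* Identify a plane in $H$ with $\mathbb C$, and let $P$ be the orthogonal projection onto it. Put $\omega_1=\arcsin\theta$, $\omega_2=\arcsin k$ and
$$\tau=1-e^{-i\omega_1}\cos\omega_1,\qquad\kappa=1-e^{i\omega_2}\cos\omega_2,\qquad\zeta=\frac{1-\kappa}{1-\tau}=\frac{\cos\omega_2}{\cos\omega_1}e^{i(\omega_1+\omega_2)}.$$
Then $|\tau|=\theta$ and $|\kappa|=k$. We have $\operatorname{Re}\zeta<0$ in the first case and $\operatorname{Re}\zeta=0$ in the second.

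Take $g=0$, $A=(\tau/\theta)P$ and $f=\kappa P$. In the plane, the algorithm reads
$$x_{n+1}=\alpha_n\kappa x_n+(1-\alpha_n)(x_n+\tau d_n),\qquad d_n=x_n-x_{n-1}.$$
With $y_n=x_n-\tau x_{n-1}$, this becomes
$$y_{n+1}=(1-\alpha_n\zeta)y_n+\alpha_n(\zeta-1)\tau d_n,\qquad d_{n+1}=-\alpha_n\zeta y_n+\big(1+\alpha_n(\zeta-1)\big)\tau d_n.$$
Put $t_n=|d_n/y_n|$. Whenever $y_n\ne0$, $t_n\le1$ and $n$ is large,
$$t_{n+1}\le\theta t_n+K\alpha_n,\qquad|y_{n+1}|\ge\big(1-\alpha_n\operatorname{Re}\zeta-K\alpha_nt_n\big)|y_n|.\tag{5.1}$$

Choose $N$ so large that (5.1) applies and $K\alpha_n<1-\theta$ for all $n\ge N$. The recursion can be solved backwards because $(1-\alpha_n)\tau\ne0$. We may therefore choose $x_0,x_1$ so that $x_{N-1}=x_N=1$. Then $t_N=0$, and induction gives $y_n\ne0$ and $t_n\le1$ for all $n\ge N$. By (5.1), $t_n\to0$.

If $\operatorname{Re}\zeta<0$, then (5.1) gives $|y_n|\to\infty$. In the second case, the first inequality in (5.1) gives $\sum t_n^2<\infty$, so $\sum\alpha_nt_n<\infty$. Hence $\inf_{n\ge N}|y_n|>0$, and $x_n\not\to0$. □

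The second example is of a different kind. The iterates travel along the unit sphere while the objective values decrease to the minimum.

**Example 5.2.** *Let $\dim H=\infty$, $\theta\in(0,1)$, $k\in[0,1)$ and $r>0$. Suppose that $\alpha_n\to0$ and*
$$n^2(\alpha_n-\alpha_{n+1})\to c,\qquad0\le c<\frac{\theta^2}{8(1-k)}.$$
*There are a Lipschitz convex function $g$ minimized at $0$, a linear nonexpansive mapping $A$ and starting points for which Algorithm 3.1, with $f=kI$, satisfies $\|x_n\|=1$ for all large $n$. In particular, $x_n\not\to\tilde x=0$.*

*Proof.* It suffices to work in $H=L^2((0,\infty);\mathbb C)$ with inner product $\operatorname{Re}\int x\bar y$. Every infinite-dimensional Hilbert space contains a copy of this space, and $g$ and $A$ extend by composition with the orthogonal projection.

*Step 1: a continuous model.* Let $Ax=-ix$, $\omega=\theta/4$ and $\kappa=c(1-k)$, so that $\kappa<2\omega^2$. Define curves in $H$ by
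$$\xi(s)(t)=e^{-t/2+i\omega ts},\qquad Y(s)=(\theta A-I)\xi'(s)-\kappa\xi(s).$$
We have $\|\xi(s)\|=1$, and each derivative of $\xi$ has constant norm. Integration gives
$$\Lambda(u):=\langle Y(s),\xi(s+u)\rangle=\operatorname{Re}\Big[\frac{\omega(\theta-i)}{(1+i\omega u)^2}-\frac{\kappa}{1+i\omega u}\Big]=\frac{\Lambda(0)-2\omega^2u-(\omega\theta+\kappa)\omega^2u^2}{(1+\omega^2u^2)^2},$$
where $\Lambda(0)=4\omega^2-\kappa>2\omega^2$. In particular, $\Lambda'(0)=-2\omega^2$ and $\Lambda''(0)<0$. Consequently,
$$\langle Y(s),\xi'(s)\rangle=-2\omega^2,\qquad\langle Y'(s)-Y(s),\xi'(s)\rangle=2\omega^2-\Lambda''(0)>0.\tag{5.2}$$

Consider
$$\Psi(u)=2\omega^2(e^{-u}-1)+\Lambda(0)-\Lambda(u).$$
If $\Lambda(u)\ge0$, then $\Lambda(u)\le\Lambda(0)-2\omega^2u$, so $\Psi(u)\ge2\omega^2(e^{-u}-1+u)$. If $\Lambda(u)<0$, then $\Psi(u)>\Lambda(0)-2\omega^2$. Thus $\Psi(u)>0$ for $u\ne0$. Since $\Lambda(u)\to0$ as $|u|\to\infty$, we also have
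$$\inf_{|u|\ge\epsilon}\frac{\Psi(u)}{\max\{1,e^{-u}\}}>0\qquad\text{for every }\epsilon>0.\tag{5.3}$$

*Step 2: the iterates.* For large $n$, define
$$x_n=\xi(\log n),\qquad z_n=x_{n+1}+\frac{\alpha_n}{1-\alpha_n}(x_{n+1}-kx_n),\qquad\pi_n=x_n+\theta A(x_n-x_{n-1})-z_n.$$
Then $x_{n+1}=\alpha_nkx_n+(1-\alpha_n)z_n$.

The hypothesis implies $n\alpha_n\to c$, and both limits remain valid with $\alpha_n/(1-\alpha_n)$ in place of $\alpha_n$. Write $\Delta$ for the forward difference. Taylor's formula gives the following relations in norm, with all curves evaluated at $s=\log n$:
$$z_n=\xi+o(1),\quad n\Delta z_n=\xi'+o(1),\quad n\pi_n=Y+o(1),\quad n^2\Delta\pi_n=Y'-Y+o(1).\tag{5.4}$$
Set
$$V_n=-\sum_{j\ge n}\langle\pi_j,\Delta z_j\rangle.$$
By (5.2) and (5.4), this series converges and $nV_n\to2\omega^2$.

*Step 3: convex interpolation.* We claim that, for some $N$,
$$Q_{mn}:=V_m-V_n-\langle\pi_n,z_m-z_n\rangle\ge0\qquad\text{for all }m,n\ge N.\tag{5.5}$$

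The curve $\xi'$ is Lipschitz and $Y'-Y$ is bounded. By (5.2) and (5.4), there is therefore $\epsilon>0$ such that $\langle\Delta\pi_l,\Delta z_j\rangle\ge0$ for all large $l,j$ with $|\log(l/j)|\le\epsilon$. Now
$$Q_{mn}=\sum_{n\le l<j<m}\langle\Delta\pi_l,\Delta z_j\rangle\quad(m>n),\qquad Q_{mn}=\sum_{m\le j\le l<n}\langle\Delta\pi_l,\Delta z_j\rangle\quad(m<n).$$
This proves (5.5) when $|\log(m/n)|\le\epsilon$.

For the remaining pairs, put $u=\log(m/n)$. By (5.4) and $nV_n\to2\omega^2$,
$$nQ_{mn}=\Psi(u)+o(1)\max\{1,e^{-u}\},$$
where the $o(1)$ is uniform as $\min\{m,n\}\to\infty$. The claim follows from (5.3).

We also have
$$n\big(V_n-\langle\pi_n,z_n\rangle\big)\to2\omega^2-\Lambda(0)<0.$$
After increasing $N$, we may assume that $0<V_n<\langle\pi_n,z_n\rangle$ for $n\ge N$. Define
$$V(x)=\max\Big\{0,\ \sup_{n\ge N}\big[V_n+\langle\pi_n,x-z_n\rangle\big]\Big\},\qquad g=V/r.$$
The function $V$ is convex, Lipschitz and nonnegative, and $V(0)=0$. By (5.5), $V(z_n)=V_n$ and $\pi_n\in\partial V(z_n)$. Hence $z_n=\operatorname{prox}_{rg}(a_n)$, and Algorithm 3.1 is satisfied for all $n\ge N$.

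*Step 4: the starting points.* For $n=N-1,\dots,1$, define $z_n$ from $x_{n+1}$ and $x_n$ by the formula in Step 2. Choose any $\pi_n\in\partial V(z_n)$, and solve
$$x_n+\theta A(x_n-x_{n-1})=z_n+\pi_n$$
for $x_{n-1}$. This is possible because $A$ is invertible. It produces the required $x_0$ and $x_1$. □

To collect the results, call $(\theta,k,\{\alpha_n\})$ *universal in $H$* if Algorithm 3.1 with $B=0$ converges strongly to $\tilde x$ for all data satisfying (C1) and (C2), all $r>0$ and $\varpi\ge0$, and all starting points.

**Theorem 5.3.** *Let $\dim H\ge2$, $\theta\in(0,1)$, $k\in[0,1)$, and $\alpha_n=c/(n+n_0)$ with $n_0\ge0$ and $0<c<1+n_0$.*

(i) *If $\dim H<\infty$ or $c\ge1$, the parameters are universal if and only if $\theta^2+k^2<1$.*

(ii) *If $\dim H=\infty$, the parameters are universal when*
$$\theta^2+k^2<1\quad\text{and}\quad c\ge\frac{\theta^2}{1-k^2},$$
*and they are not universal when*
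$$\theta^2+k^2\ge1\quad\text{or}\quad c<\frac{\theta^2}{8(1-k)}.$$

*Proof.* Here $\ell=1/c$, $\sum\alpha_n^2<\infty$ and $n^2(\alpha_n-\alpha_{n+1})\to c$. Apply Corollary 4.2 and Examples 5.1 and 5.2. □

**Remark 5.4.** For small $c$, the gap in (ii) narrows to a factor of about two. By (4.3), convergence holds for $\theta^2<(4-O(c))(1-k)c$, while it can fail for $\theta^2>8(1-k)c$.

The sequence $\alpha_n=1/((n+1)\log(n+2))$ satisfies all the classical viscosity conditions. By Example 5.2, it is not universal in infinite dimension for any $\theta\in(0,1)$, even when $k=0$.

The experiment in [5] uses $\alpha_n=1/(2(n+10))$ and $k=4/5$. For these values, the exact range in finite dimension at least two is $\theta<3/5$. In every Hilbert space, (4.3) guarantees convergence for $\theta^2<0.28$.

## 6. CONCLUSIONS

For convex minimization, the nonexpansive inertia of [5] can be used with a constant coefficient, but it then interacts with the contraction. With proximal steps, $\alpha_n=1/(n+1)$ and $\dim H\ge2$, the exact region of guaranteed convergence is $\theta^2+k^2<1$. In infinite dimension, the inertia also restricts how fast the viscosity parameter may decay.

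We have not determined the exact boundary between the two ranges in Theorem 5.3(ii), and the step bound (c) for $B\ne0$ is not claimed to be optimal. General bifunctions, operators $B$ that are not gradients, and nontrivial semigroups lie outside the results proved here.
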